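# On the order-optimal exponential convergence rate guaranteed by an integral quadratic constraint under fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note considers discrete-time feedback loops of two possibly nonlinear and unbounded systems. For loops with one rational subsystem, Su, Zhao and Khong obtained convergence at rate $\rho$ from integral quadratic constraints (IQCs) on the $\rho$-weighted subsystems, well-posedness, and a gap homotopy from a stable loop. We show that if the weighted subsystems also have fading memory, with horizon $L$ and constant $C$, then these hypotheses give the faster rate $\rho e^{-\alpha}$, uniformly over the uncertainty set. Here $\alpha$ is an absolute constant times $\epsilon/[LC(C+\log(1/\epsilon))]$, and $\epsilon$ is the normalised IQC margin. The choice $\rho=1$ is allowed, so an unweighted IQC suffices. The memory condition is automatic for rational systems in feedback with memoryless nonlinearities. In the worst case over loops with fading memory, $\alpha$ is optimal up to an absolute constant.

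## I. Introduction

An input-output stability certificate bounds the energy of the signals in a feedback loop, but does not directly say how fast they decay. Within the theory of integral quadratic constraints (IQCs) [2], [3], decay rates have mainly been obtained in two ways.

The first is to fix a rate $\rho$ and analyse the exponentially weighted loop [4]–[9]. Su, Zhao and Khong [1, Theorem 1] do so for soft IQCs and unbounded subsystems, using a homotopy in the directed gap. Both the IQC and the homotopy must be established for the weighted uncertainty, and the resulting rate is the $\rho$ fixed at the outset. The first arXiv version of [1] also obtains an unspecified rate by perturbation, assuming the IQC for a whole interval of weights.

The second way is to deduce exponential decay from a finite closed-loop gain, in the spirit of Datko [10]. This is done for Lurye systems in [2, Proposition 1] and for systems with fading memory in [3, Section 5]. As observed in [1], the latter result gives no a priori rate over an uncertainty set. An explicit rate for Lurye systems is extracted from the gain in [6, Section 5], where it is found to be conservative. Exponential input-to-state stability is studied by IQC methods in [11].

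The aim of this note is to determine how much decay an IQC guarantees under fading memory. An IQC with normalised margin $\epsilon$ gives a gain bound of order $1/\epsilon$. For fixed memory parameters, that bound alone cannot yield a decay exponent of order better than $\epsilon^2$ (Remark 2). We show that the IQC itself yields $\epsilon/\log(1/\epsilon)$, and in general no more. The contributions are the following.

- Under the hypotheses of [1, Theorem 1] and fading memory, we obtain an explicit rate strictly faster than $\rho$, with a uniform transient bound. Both subsystems may be nonlinear and time-varying. When $\rho=1$, no weighted IQC or weighted homotopy is needed.
- We show that the gain in the exponent is optimal in the worst case, up to an absolute constant, jointly in the margin and the two memory parameters. In particular, the logarithm cannot be removed.
- For memoryless nonlinearities, we show that the harmonic extension of any valid time-invariant multiplier is a valid weighted multiplier. This leads to a rate test on an annulus.

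The main proof sums the IQC over restarted copies of a trajectory, and controls the cross terms by the classical dyadic argument of Rademacher and Menshov for triangular truncation; see [12]. The extremal example exploits the logarithmic $H^{1/2}$ energy of a jump, familiar from [13].

Section II fixes the notation. Section III-A contains the main theorem, Section III-B the examples that prove its optimality, and Section III-C the treatment of Lurye systems. Section IV concludes.

## II. Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_2$ norm and for operator norms. The space $\ell_{2e}^{0+}$ consists of the real vector sequences that vanish at negative times, and $\ell_2^{0+}$ is its square-summable part. The operator $P_\tau$ retains the samples with $k\le\tau$, and $Q_t:=I-P_{t-1}$ retains those with $k\ge t$. For $\rho\in(0,1]$, let $(\rho_\pm x)_k:=\rho^{\pm k}x_k$.

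The set of proper real-rational transfer matrices is $\mathcal R$. A *multiplier* is a self-adjoint $\Pi\in\mathcal L_\infty$, acting on two-sided $\ell_2$ by convolution with its real Fourier coefficients $\Pi_k$.

### A. Open-loop systems

As in [1], a system is a causal map $\Gamma$ on $\ell_{2e}^{0+}$ that is Lipschitz on each finite horizon and satisfies $\Gamma0=0$. Its weighted version is $\Gamma_\rho:=\rho_-\Gamma\rho_+$, and $\mathbf\Delta_\rho:=\{\Delta_\rho:\Delta\in\mathbf\Delta\}$.

The extended graph $\mathscr G_e(\Gamma)$ is the set of pairs $(v,\Gamma v)$. The graph $\mathscr G(\Gamma)$ consists of the square-summable pairs, and the inverse graph $\mathscr G'(\Gamma)$ lists their components in the opposite order. The directed gap [14] is
$$\vec\delta(\Gamma_1,\Gamma_2):=\limsup_{\tau\to\infty}\ \sup_{x_2}\ \inf_{x_1}\frac{\|P_\tau(x_1-x_2)\|}{\|P_\tau x_1\|},$$
where $x_i\in\mathscr G_e(\Gamma_i)$ and $P_\tau x_i\ne0$. A path $\lambda\in[0,1]\mapsto\Gamma^\lambda$ is *gap-continuous* if $\vec\delta(\Gamma^\lambda,\Gamma^\mu)\to0$ uniformly as $|\lambda-\mu|\to0$.

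The next definition is a quantitative notion modelled on the fading memory of [3]. It asks that the tail of a trajectory be reproducible from rest, up to an error that is localised near the cut and controlled by the recent past. Given an integer $L\ge1$, the $i$th *block* of a signal is $x_{[i]}:=(x_{iL},\dots,x_{iL+L-1})$.

**Definition 1.** Let $C\ge1$. A system $\Gamma$ has *$(L,C)$-fading memory* if there are $\mu_i\ge0$, $i\in\mathbb Z$, with $\sum_i\mu_i\le C$ and the following property. For every $x\in\mathscr G(\Gamma)$ and $t\ge1$, some $x^t\in\mathscr G(\Gamma)$ satisfies
$$|(x^t-Q_{tL}x)_{[t+i]}|\le\mu_i\sum_{b\ge1}2^{1-b}|x_{[t-b]}|\qquad\forall i\in\mathbb Z.\tag{1}$$

In particular, it suffices that $x^t-Q_{tL}x$ be supported on block $t-1$, with norm at most $C|x_{[t-1]}|$.

**Lemma 1.** *Let $\rho,\rho_0\in(0,1]$.*

*(a) If $\Gamma$ is memoryless, that is, $(\Gamma v)_k=\phi_k(v_k)$, then $\Gamma_\rho$ has $(L,1)$-fading memory for every $L$.*

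*(b) If $G\in\mathcal R$ has McMillan degree at most $L$, there is a $C$ such that $G_\rho$ has $(L,C)$-fading memory for all $\rho\in[\rho_0,1]$.*

*(c) Suppose that $c\ge1$, $0<\lambda<1$, and*
$$|(\Gamma v-\Gamma Q_tv)_k|\le c\sum_{i<t}(\lambda\rho)^{k-i}|v_i|$$
*for all $v$ and $k\ge t$. Then $\Gamma_\rho$ has $(L,2c/(1-\lambda^2))$-fading memory whenever $\lambda^L\le1/2$.*

*Proof.* (a) Take $x^t=Q_{tL}x$.

(b) Use a minimal realisation. By observability, the state at time $tL$ is a linear function of $x_{[t-1]}$. By controllability, it can be reached from rest by an input on block $t-1$ that depends linearly on it. Apply this input and then continue with the original one. The linear maps involved can be chosen continuous in $\rho$, and are therefore bounded on $[\rho_0,1]$.

(c) For $x=(v,\Gamma_\rho v)$, take $x^t=(Q_{tL}v,\Gamma_\rho Q_{tL}v)$. The error $x^t-Q_{tL}x$ vanishes before time $tL$. At $k\ge tL$, its norm is at most $c\lambda^{k-tL}\sum_{i<tL}\lambda^{tL-i}|v_i|$. The Cauchy–Schwarz inequality on each block gives (1), with $\mu_i=c2^{-i}/(1-\lambda^2)$ for $i\ge0$ and $\mu_i=0$ otherwise. ∎

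### B. Closed-loop systems

The feedback system $[G,\Delta]$ is
$$y=Gu,\qquad w=\Delta v,\qquad v=y+d_1,\qquad u=w+d_2.$$
Throughout, we write
$$x:=(v,w),\qquad \xi:=(y,u),\qquad d:=x-\xi=(d_1,-d_2).$$
The loop is *well-posed* if it has, for each $d\in\ell_{2e}^{0+}$, a solution depending causally on $d$. It is *stable* if, in addition, $\|P_\tau x\|+\|P_\tau\xi\|\le\kappa\|P_\tau d\|$ for some $\kappa$ and all $d,\tau$. The map $\rho_-$ takes the solutions of $[G,\Delta]$ bijectively to those of $[G_\rho,\Delta_\rho]$, so weighting preserves well-posedness.

## III. Main results

We use a notion of exponential stability whose constants do not depend on the uncertainty.

**Definition 2.** Let $s\in(0,1]$. The loop $[G,\Delta]$ is *uniformly stable over $\mathbf\Delta$ with rate $s$ and gain $\kappa$* if, for every $\Delta\in\mathbf\Delta$, it is well-posed and
$$\|P_\tau s_-x\|+\|P_\tau s_-\xi\|\le\kappa\|P_\tau s_-d\|\qquad\forall d,\tau.\tag{2}$$

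Inequality (2) gives $|y_k|+|w_k|\le\kappa\|s_-d\|s^k$ for $d\in s_+\ell_2^{0+}$. Squaring (2) and summing by parts also gives unweighted stability. For $s<1$, it therefore implies robust exponential stability in the sense of [1, Definition 3].

We rely on the following homotopy theorem, which is [3, Theorem 2] in the form given in [1, Proposition 1], with $G$ held fixed.

**Proposition 1.** *Let $\lambda\mapsto\Delta^\lambda$ be gap-continuous, with every $[G,\Delta^\lambda]$ well-posed and $[G,\Delta^0]$ stable. Suppose that, for some multiplier $\Pi$ and $\epsilon>0$, we have $\langle x,\Pi x\rangle\ge0$ on every $\mathscr G(\Delta^\lambda)$ and $\langle\xi,\Pi\xi\rangle\le-\epsilon\|\xi\|^2$ on $\mathscr G'(G)$. Then every $[G,\Delta^\lambda]$ is stable.*

### A. Robust exponential stability

**Theorem 1.** *Let $G$ be a system, $\mathbf\Delta$ a set of systems, and $\rho\in(0,1]$. Suppose that*

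*(i) $[G_\rho,H]$ is stable for some $H\in\mathbf\Delta_\rho$;*

*(ii) each element of $\mathbf\Delta_\rho$ is joined to $H$ by a gap-continuous path in $\mathbf\Delta_\rho$;*

*(iii) $[G,\Delta]$ is well-posed for all $\Delta\in\mathbf\Delta$;*

*(iv) there are a multiplier $\Pi$ with $\|\Pi\|\le1$ and an $\epsilon\in(0,1]$ such that*
$$\langle x,\Pi x\rangle\ge0\quad\forall x\in\mathscr G(\Delta_\rho),\ \Delta\in\mathbf\Delta,\qquad \langle\xi,\Pi\xi\rangle\le-\epsilon\|\xi\|^2\quad\forall\xi\in\mathscr G'(G_\rho).$$

*Then the following hold.*

*(a) $[G,\Delta]$ is uniformly stable over $\mathbf\Delta$ with rate $\rho$ and gain $6/\epsilon$.*

*(b) If $G_\rho$ and every $\Delta_\rho$ have $(L,C)$-fading memory, then $[G,\Delta]$ is uniformly stable over $\mathbf\Delta$ with gain $20/\epsilon$ at every rate $s\in[\rho e^{-\alpha},\rho]$, where*
$$\alpha=\frac{\epsilon}{2000\,L\,C\,\big(C+\log(1/\epsilon)\big)}.\tag{3}$$

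*(c) If, in (b), $K_0:=\sum_k\|\Pi_k\|$ is finite, then $\log(1/\epsilon)$ may be replaced by $K_0$ in (3).*

**Remark 1.** For $G\in\mathcal R$ and $\rho<1$, conditions (i)–(iv) are those of [1, Theorem 1], by [1, Lemma 2] and a scaling of $\Pi$. Part (a) recovers that theorem and removes the non-uniformity noted in [1, Remark 1]. It uses only the standard estimate behind IQC theorems; see [15] for other time-domain consequences of soft IQCs. The new content lies in (b) and (c).

The proof needs one supporting lemma, a weighted form of the Rademacher–Menshov estimate.

**Lemma 2.** *Let $\nu\in(0,1]$, and let $B=2^p$ be the power of two with $1/2<\nu B\le1$. Let $n=JB$ for an integer $J\ge1$, and let $W$ denote multiplication by $W_k:=e^{\nu\min(k,n)}$. If $A$ is a linear operator on $\ell_2$ with $\|A\|\le1$, then for all $h\in\ell_2^{0+}$,*
$$\Big(\sum_{t=1}^nW_t^2|(AQ_th)_t|^2\Big)^{1/2}\le K\|Wh\|,\qquad K:=6+4\log(1/\nu).\tag{4}$$

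*Proof.* Put $I_i=(iB,(i+1)B]$ for $0\le i<J$, and $I_J=(n,\infty)$. Let $h^i=h\mathbf 1_{I_i}$ and $S_i=\|Wh^i\|\ge e^{\nu iB}\|h^i\|$. For $t\in I_i$ with $i<J$,
$$Q_th=Q_th^i+\sum_{l>i}h^l.$$
The set $I_i\cap[t,\infty)$ is a disjoint union of dyadic subintervals of $I_i$, with at most one of each of the $p+1$ possible lengths. Fix a length, and let $D(t)$ be the corresponding interval, possibly empty. With $D$ ranging over all dyadic subintervals of that length,
$$\sum_{t\in I_i}|(A(h\mathbf 1_{D(t)}))_t|^2\le\sum_D\|A(h\mathbf 1_D)\|^2\le\|h^i\|^2.$$
Since $W_t\le e^{\nu(i+1)B}$ on $I_i$, the triangle inequality yields
$$\Big(\sum_{t\in I_i}W_t^2|(AQ_th)_t|^2\Big)^{1/2}\le e(p+1)S_i+\sum_{l>i}e^{-(l-i-1)/2}S_l.$$
Take the $\ell_2$ norm in $i$. Young's convolution inequality gives (4) with the constant $e(p+1)+(1-e^{-1/2})^{-1}$. This is at most $K$ because $p\le\log_2(1/\nu)$. ∎

*Proof of Theorem 1.* By Proposition 1, each $[G_\rho,\Delta_\rho]$ is stable. Passing to the weighted systems, we may assume that $\rho=1$. By causality, it suffices to prove (2) without truncations for finitely supported $d$. Fix such a $d$ and a $\Delta\in\mathbf\Delta$. Stability gives $x\in\mathscr G(\Delta)$ and $\xi\in\mathscr G'(G)$.

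Subtracting the inequalities in (iv) shows that
$$\epsilon\|\xi'\|^2\le\langle x'-\xi',\Pi(x'+\xi')\rangle\qquad\forall x'\in\mathscr G(\Delta),\ \xi'\in\mathscr G'(G).\tag{5}$$
For a bounded weight $W$, put $Z=\|Wx\|+\|W\xi\|$ and $D=\|Wd\|$. Then $2\|W\xi\|\ge Z-D\ge0$, so
$$4\|W\xi\|^2\ge Z^2-2ZD.\tag{6}$$
With $W=I$, (5) and (6) give $\epsilon(Z^2-2ZD)\le4DZ$. Hence $Z\le6D/\epsilon$, which proves (a).

We prove (b) in three steps. Regard each block of $L$ samples as one sample. This preserves (5) and the bound $\|\Pi\|\le1$, and turns (1) into the same condition with $L=1$. Fix $0<\nu\le L\alpha$, and take $n$, $W$ and $K$ as in Lemma 2.

*Step 1: the restart errors.* Let $c_0=1$ and $c_t=W_t^2-W_{t-1}^2\le2\nu W_t^2$ for $1\le t\le n$. For a family of signals $f=(f^t)_{t=0}^n$, define
$$\|f\|_c^2:=\sum_{t=0}^nc_t\|f^t\|^2.$$
By telescoping, the family $(Q_th)_t$ has norm $\|Wh\|$ for every $h\in\ell_2^{0+}$.

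Definition 1 supplies trajectories
$$x^t=Q_tx+f^t\in\mathscr G(\Delta),\qquad \xi^t=Q_t\xi+g^t\in\mathscr G'(G),$$
where we set $f^0=g^0=0$. With $m_t=\sum_{b\ge1}2^{1-b}|x_{t-b}|$, we have $|f^t_{t+i}|\le\mu_im_t$, and thus $\|f^t\|\le Cm_t$. Since $W_t\le e^{\nu b}W_{t-b}$ and $\nu\le1/2000$,
$$\|Wm\|\le\sum_{b\ge1}2^{1-b}e^{\nu b}\|Wx\|\le3\|Wx\|.$$
The same reasoning applies to $\xi$. Therefore
$$\|f\|_c\le\theta\|Wx\|,\qquad\|g\|_c\le\theta\|W\xi\|,\qquad\theta^2:=18\nu C^2.\tag{7}$$
By (3), $\theta^2\le0.009$, so $\theta\le0.1$.

*Step 2: the cross terms.* Let $h=x+\xi$, so that $\|Wh\|\le Z$. For each $i$, apply the Cauchy–Schwarz inequality and then Lemma 2 to the operator given by $(Ah')_t=(\Pi h')_{t+i}$. This yields
$$\sum_tc_t|\langle f^t,\Pi Q_th\rangle|\le2\nu\sum_i\mu_i\sum_{t=1}^nW_t^2\,m_t\,|(\Pi Q_th)_{t+i}|\le6\nu CK\|Wx\|Z.$$
Adding the corresponding bound for $g$, we get
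$$\sum_tc_t|\langle f^t-g^t,\Pi Q_th\rangle|\le6\nu CKZ^2.\tag{8}$$

*Step 3: summation.* Applied to $x^t$ and $\xi^t$, inequality (5) reads
$$\epsilon\|Q_t\xi+g^t\|^2\le\big\langle Q_td+f^t-g^t,\ \Pi(Q_th+f^t+g^t)\big\rangle.$$
Multiply by $c_t$ and sum. By (7) and (8),
$$\epsilon(1-\theta)^2\|W\xi\|^2\le(1+\theta)DZ+6\nu C(K+3C)Z^2.\tag{9}$$

Let $X=C+\log(1/\epsilon)\ge1$. The coefficient $6\nu C(K+3C)$ increases with $\nu$ on $(0,1]$, so it suffices to bound it at $\nu=\epsilon/(2000CX)$. There, using $\log C\le C-1$ and $\log X\le X-1$,
$$K\le6+4\log2000+8(X-1)\le37X.$$
The coefficient is thus at most $0.12\epsilon$. Now (6) and (9) give
$$0.2025\,\epsilon(Z^2-2ZD)\le1.1\,DZ+0.12\,\epsilon Z^2,$$
and hence $Z\le19D/\epsilon$.

Let $n\to\infty$ and use monotone convergence. In the original time variable, the limiting weight is $e^{\nu\lfloor k/L\rfloor}$. It differs from $e^{\nu k/L}$ by a factor between $1$ and $e^\nu<20/19$. This proves (2) with $s=e^{-\nu/L}$ and $\kappa=20/\epsilon$. The endpoint $s=1$ is covered by (a), so (b) follows.

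For (c), note that after grouping the samples, $\Pi$ is a block Toeplitz operator. Its entries $T_i$ satisfy $\|T_i\|\le\sum_{|k-iL|<L}\|\Pi_k\|$, so $\sum_i\|T_i\|\le2K_0$. As $W$ is nondecreasing,
$$W_t|(\Pi Q_th)_{t+i}|\le\sum_{k\ge t}\|T_{t+i-k}\|\,W_k|h_k|.$$
Young's inequality then gives (8) with $K=2K_0$. Step 3 applies with $X=C+K_0$, since $K\le37X$ still holds. ∎

For Lurye systems, Lemma 1 shows that the improvement requires no additional assumption.

**Corollary 1.** *Let $G\in\mathcal R$, and let every $\Delta\in\mathbf\Delta$ be memoryless. If (i)–(iv) hold for some $\rho\in(0,1]$, then $[G,\Delta]$ is uniformly stable over $\mathbf\Delta$ with rate $\rho e^{-\alpha}<\rho$ and gain $20/\epsilon$. Here $\alpha$ is given by (3), with $L$ and $C$ depending only on $G$ and $\rho$.*

### B. Examples showing optimality

The exponent (3) can be improved by at most an absolute constant, even for rational $G$ and time-invariant $\Delta$.

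**Theorem 2.** *Let $\rho\in(0,1]$ and $\epsilon\in(0,1/2]$, and let $L\ge1$ and $C\ge2$ be integers. There are $G\in\mathcal R$, a time-invariant system $\Delta$, and a multiplier with finitely many nonzero coefficients such that the hypotheses of Theorem 1(b) hold for $\mathbf\Delta=\{\Delta\}$, while some finitely supported $d$ gives*
$$\limsup_{k\to\infty}|w_k|^{1/k}\ge\rho\exp\Big(-\frac{10^7\,\epsilon}{L\,C\,(C+\log(1/\epsilon))}\Big).\tag{10}$$

Letting $L\to\infty$ shows that (i)–(iv) alone give no improvement on $\rho$ that depends only on $\rho$ and $\epsilon$. Some restriction on the memory is therefore needed.

The proof rests on two examples with $\rho=L=1$. Write $\Lambda:=\log(1/\epsilon)$. For a singleton $\mathbf\Delta$, conditions (i)–(iii) reduce to stability of the loop.

**Example 1.** Let $G=0$ and $\Pi=\operatorname{diag}(1,-\epsilon)$. Define $\Delta$ by
$$w_k=\max\{rw_{k-1},\,2|v_k|/C\},\qquad w_{-1}=0,\qquad r:=\sqrt{1-4\epsilon/C^2}.$$
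Then $w_k^2\le4C^{-2}\sum_{i\le k}r^{2(k-i)}v_i^2$, so $\epsilon\|w\|^2\le\|v\|^2$. The loop is thus stable and (iv) holds.

The state $w_{t-1}$ is reached from rest by the single input $Cw_{t-1}/2$ at time $t-1$. The resulting input-output sample has norm at most $Cw_{t-1}$. Hence $\Delta$ has $(1,C)$-fading memory, as does the memoryless $G$.

A unit impulse in $d_1$ gives $w_k=2r^k/C$, and
$$\log(1/r)\le4\epsilon/C^2.\tag{11}$$

**Remark 2.** With $\epsilon^2$ in place of $\epsilon$, this loop has gain at most $4/\epsilon$ and decay exponent at most $4\epsilon^2/C^2$. An argument that uses only the memory condition and the gain bound of Theorem 1(a) therefore cannot reach (3) for small $\epsilon$.

The second example produces the logarithm. Its nonlinearity allows slow decay only after a sudden jump in the input, and its multiplier charges logarithmically for each such jump.

**Example 2.** Suppose that $\Lambda\ge10^5C$. Set
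$$N=\lceil\epsilon^{-1/2}\rceil,\quad\delta=240\epsilon,\quad a=\frac{8000\,\delta}{C\Lambda},\quad\lambda=1-\frac1N,\quad r=1-a.$$
These parameters satisfy
$$Ca\le\delta/8,\qquad aN\le\delta N\le1,\qquad\log(N/C)\ge\Lambda/4,\qquad\lambda^N\ge1/4.$$
Let $G=\operatorname{diag}(G_0,0)$, where $G_0(z)=1/(1+C(z-1))$ is stable with $\|G_0\|\le1$. Define $\Delta:(v,p)\mapsto(w,q)$, with scalar components and $m_{-1}=\beta_{-1}=0$, by
$$\begin{aligned}
m_k&=\max\{\lambda m_{k-1},\,|v_k|,\,N|p_k|\},\\
\beta_k&=\max\{0,\ v_k-64m_{k-1},\ \min(r\beta_{k-1},\,2v_k-m_k)\},\\
w_k&=(1-\delta)v_k+(\delta-Ca)\beta_k,\qquad q_k=m_k/N.
\end{aligned}$$

*Stability.* Since $m_k\ge|v_k|$, we have $0\le\beta_k\le\max(v_k,0)$. Therefore
$$w_k=\kappa_kv_k\quad\text{for some }\kappa_k\in[1-\delta,\,1-Ca].\tag{12}$$
Also $m_k^2\le\sum_{i\le k}\lambda^{2(k-i)}(v_i^2+N^2p_i^2)$ and $1-\lambda^2\ge1/N$, so
$$\|q\|^2\le\|v\|^2+N\|p\|^2.\tag{13}$$
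The loop is well-posed because $G$ is strictly causal. The first channel is stable by (12) and the small-gain theorem. The second is then stable by (13), since $p$ is exogenous.

*Memory.* The state of $G_0$ is $y_t=(1-1/C)y_{t-1}+u_{t-1}/C$. It is reached from rest by the single input $Cy_t$, and $|y_t|\le|(y_{t-1},u_{t-1})|$.

The state $(m_{t-1},\beta_{t-1})$ of $\Delta$ is reached from rest by the single input $(\beta_{t-1},q_{t-1})$, because $\beta_{t-1}\le m_{t-1}$. The accompanying output is $((1-Ca)\beta_{t-1},q_{t-1})$. This input-output sample has norm at most $\sqrt2\,|(v_{t-1},q_{t-1})|$. Both systems thus have $(1,C)$-fading memory.

*A slow trajectory.* Let $d_1=0$, and let $d_2$ be the impulse $(C,0)$ at time $0$. Since $\lambda\le r$, induction gives $v_k=m_k=\beta_k=r^{k-1}$ and $w_k=(1-Ca)r^{k-1}$ for $k\ge1$. Moreover,
$$\log(1/r)\le2a\le\frac{10^7\epsilon}{C(C+\Lambda)}.\tag{14}$$

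*The multiplier.* Define
$$E(z)=\frac C\pi\sum_{n=C}^{2N}\frac{2-z^n-z^{-n}}{n^2},\qquad F(z)=\frac{E(z)}{C(z-1)}.$$
Both are real Laurent polynomials, since $E(1)=0$. On the unit circle, $0\le E\le4C/(\pi(C-1))<3$. The Fourier series
$$|e^{j\omega}-1|=\frac4\pi\sum_{n\ge1}\frac{|e^{jn\omega}-1|^2}{4n^2-1}$$
shows that $|F|\le1$ there. Put
$$\sigma(v,w)=\langle v,Ev\rangle+\langle v,F(v-w)\rangle+2(\|v\|^2-\|w\|^2).$$
For $x=(v,p,w,q)$, define the self-adjoint $\Pi$ by
$$10\langle x,\Pi x\rangle=\sigma(v,w)+\|p\|^2-10\epsilon(\|v\|^2+\|w\|^2+\|q\|^2).$$
The bounds on $E$ and $F$ give $\|\Pi\|\le1$.

On $\mathscr G'(G)$ we have $p=0$, $\|v\|\le\|w\|$ and $v-w=-C(z-1)v$. The first two terms of $\sigma$ cancel, and so $\langle x,\Pi x\rangle\le-\epsilon\|x\|^2$.

*The energy of a jump.* We claim that, on $\mathscr G(\Delta)$,
$$\langle v,Ev\rangle=\frac C\pi\sum_k\sum_{n=C}^{2N}\frac{(v_k-v_{k-n})^2}{n^2}\ \ge\ \delta\|\beta\|^2.\tag{15}$$
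Call $t$ a *trigger* if $\beta_t=v_t-64m_{t-1}>0$. If $\beta_k>0$ and $k$ is not a trigger, then $\beta_k\le r\beta_{k-1}$ and $v_k>m_k/2$. The support of $\beta$ therefore splits into disjoint intervals $[t,t+\ell)$, with $1\le\ell\le\infty$, each starting at a trigger and containing no other.

Fix one such interval, and let $\ell'=\min(\ell,N)$. For $0\le i<\ell'$ and $1\le b\le N$,
$$v_{t+i}\ge\lambda^iv_t/2\ge v_t/8,\qquad|v_{t-b}|\le4m_{t-1}\le v_t/16.$$
Thus $v_{t+i}-v_{t-b}\ge v_t/16$. The numbers $\psi_i=\sum_{b=C}^N(i+b)^{-2}$ decrease with $i$, so
$$\sum_{i=0}^{\ell'-1}\psi_i\ge\frac{\ell'}N\sum_{i=0}^{N-1}\psi_i\ge\frac{\ell'}N\sum_{b=C}^N\Big(\frac1b-\frac1{b+N}\Big)\ge\frac{\ell'}{2N}\log\frac NC\ge\frac{\ell'\Lambda}{8N}.$$
Taking $k=t+i$ and $n=i+b$, we see that the terms of (15) with $k\in[t,t+\ell)$ contribute at least
$$\frac{C\Lambda}{2048\pi}\cdot\frac{\ell'v_t^2}N.$$
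On the other hand, $\beta_{t+i}\le r^iv_t$ and $aN\le1$ give
$$\sum_{0\le i<\ell}\beta_{t+i}^2\le v_t^2\min(\ell,1/a)\le\frac1a\cdot\frac{\ell'v_t^2}N.$$
Since $aC\Lambda/(2048\pi)\ge\delta$, summing over the intervals proves (15).

*The IQC for $\Delta$.* Let $\zeta=v-\beta$. Then $v-w=\delta\zeta+Ca\beta$, with $\beta_k\zeta_k\ge0$ and $\beta_kv_k\ge0$. By (12),
$$v_k^2-w_k^2\ge v_k(v_k-w_k)\ge\delta\zeta_k^2.$$
Together with (15), $\|F\|\le1$ and $\|\beta\|\le\|v\|$, this gives
$$\begin{aligned}
\sigma(v,w)&\ge\delta\|\beta\|^2+2\delta\|\zeta\|^2-\delta\|v\|\|\zeta\|-Ca\|v\|^2\\
&\ge\delta(\|\beta\|^2+\|\zeta\|^2)-(\delta/4+Ca)\|v\|^2\\
&\ge\delta\|v\|^2/8=30\epsilon\|v\|^2.
\end{aligned}$$
By (12) and (13), $10\langle x,\Pi x\rangle\ge(1-10\epsilon N)\|p\|^2\ge0$. Hence (iv) holds.

*Proof of Theorem 2.* First let $\rho=L=1$. If $\Lambda<10^5C$, Example 1 and (11) give (10). Otherwise, Example 2 and (14) do.

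For general $L$, run an independent copy of the chosen example on each residue class of time modulo $L$, and use the multiplier $\Pi(z^L)$. Stability and (iv) are preserved. Each block contains one sample of each copy, so restarting all the copies shows $(L,C)$-fading memory. The decay exponent is divided by $L$.

For general $\rho$, replace each of the two systems $\Gamma$ by $\rho_+\Gamma\rho_-$. The weighted loop is then the one just constructed, and its trajectories are multiplied by $\rho^k$ in the unweighted loop. Time invariance is preserved because the systems are positively homogeneous. ∎

### C. Lurye systems with static nonlinearity

Formula (3) is a worst-case bound. For a given Lurye system, the unweighted multiplier also yields a test that takes the frequency response of $G$ into account. Denote the harmonic extension of $\Pi$ to the unit disc by
$$\widetilde\Pi(se^{j\omega}):=\sum_ks^{|k|}\Pi_ke^{-jk\omega},\qquad0<s<1.$$
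Let $\Pi^s$ be the multiplier with coefficients $s^{|k|}\Pi_k$. It is a Poisson average of $\Pi$, so $\|\Pi^s\|\le\|\Pi\|$.

**Theorem 3.** *Let $G\in\mathcal R$, and let every $\Delta\in\mathbf\Delta$ be memoryless, possibly time-varying. Suppose that (i)–(iv) of Theorem 1 hold with $\rho=1$.*

*(a) For all $s\in(0,1)$ and $\Delta\in\mathbf\Delta$, we have $\langle\tilde x,\Pi^s\tilde x\rangle\ge0$ on $\mathscr G(\Delta_s)$.*

*(b) Let $\rho_0\in(0,1)$ and $\epsilon'\in(0,\epsilon]$. Suppose that*
$$\begin{bmatrix}G(z)\\ I\end{bmatrix}^*\big(\widetilde\Pi(z)+\epsilon'I\big)\begin{bmatrix}G(z)\\ I\end{bmatrix}\le0\tag{16}$$
*whenever $\rho_0\le|z|<1$ and $z$ is not a pole of $G$. Then $[G,\Delta]$ is uniformly stable over $\mathbf\Delta$ with rate $\rho_0$ and gain $6/\epsilon'$.*

*Proof.* (a) The graph of a memoryless system is invariant under $P_\tau$ and $Q_t$. By continuity of the quadratic form, we may thus assume that $\tilde x$ has finite support. Put $x=s_+\tilde x\in\mathscr G(\Delta)$, $c_0=1$, and $c_t=s^{-2t}-s^{-2(t-1)}>0$ for $t\ge1$. Then
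$$0\le\sum_{t\ge0}c_t\langle Q_tx,\Pi Q_tx\rangle=\sum_{i,k}s^{-2\min(i,k)}x_i^\top\Pi_{i-k}x_k=\sum_{i,k}s^{|i-k|}\tilde x_i^\top\Pi_{i-k}\tilde x_k.$$
The last sum is $\langle\tilde x,\Pi^s\tilde x\rangle$.

(b) The Fourier transform of any $(y,u)\in\mathscr G'(G_s)$ satisfies $\hat y=G(se^{j\omega})\hat u$ almost everywhere. By (a), (16) and Parseval's identity, condition (iv) holds at every weight $s\in[\rho_0,1]$ with margin $\epsilon'$, where $\Pi^1=\Pi$. By Lemma 1, the memory parameters can be chosen independently of $s$.

Fix $\Delta$ and apply Theorem 1(b) to the singleton $\{\Delta\}$. It shows that stability of $[G_s,\Delta_s]$ implies stability at all weights in $[se^{-\alpha},s]$, with $\alpha>0$ independent of $s$. Starting from $s=1$, we reach $\rho_0$ in finitely many steps. Theorem 1(a) then gives the gain $6/\epsilon'$, which does not depend on $\Delta$. ∎

For finite impulse response Zames–Falb multipliers, part (a) reproduces the known weighted class of [7] and [8, eq. (25)], and no improvement is claimed for that class. The proof uses no slope restriction, so it applies to any valid multiplier in $\mathcal L_\infty$.

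## IV. Conclusion

For loops with $(L,C)$-fading memory, the hypotheses of the homotopy-based IQC theorem guarantee an additional decay exponent of order $\epsilon/[LC(C+\log(1/\epsilon))]$. This holds uniformly over the uncertainty set, whether or not the IQC is weighted, and the order is optimal in the worst case. The absolute constants in Theorems 1 and 2 are far apart and have not been optimised. The nonlinearity in Example 2 is dynamic, and we leave open whether the logarithm is needed for memoryless nonlinearities.
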